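# Universality of Successive Refinement in the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent that solves the information bottleneck (IB) problem under a growing information budget passes through a sequence of optimal representations. Solvable cases and small experiments have suggested that these representations are always nested, or nearly so. We determine which relationships between them are possible when the alphabets are finite but of unrestricted size. First, any finite list of encoders with positive entries and injective decoders can be embedded in the unique bottlenecks of one IB problem on a larger source. The embedding preserves exactly the unique information of each stage with respect to every later stage. It follows that every partial order compatible with the order of the budgets is a successive refinement pattern, and that every positive array satisfying the strict triangle inequalities is an array of unique informations. Second, after an independent variable is appended to the source, any continuous path of encoders parameterised by rate can be uniformly approximated by all the bottlenecks of one problem. Consequently, the fraction of information discarded between two stages has supremum 1/2. Moreover, staying optimal on a source with $k$ symbols can require discarding $e^{\Omega(\sqrt k)}$ nats in total, without ever holding more than one bit. Finally, we prove an alphabet-independent bound showing that almost complete forgetting requires an almost straight information curve.

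**Keywords:** information bottleneck; successive refinement; unique information; incremental learning; Blackwell order; rate-distortion theory

## 1. Introduction

### 1.1. Conceptualisation and Organisation Outline

Let $X$ be a source and $Y$ a relevancy variable. A *bottleneck of parameter $\lambda$* is an encoder $T$ of $X$ that solves the IB problem [2]

$$I_Y(\lambda):=\max_{T-X-Y,\ I(X;T)\le\lambda} I(Y;T).\tag{1}$$

As $\lambda$ grows, the solutions describe an ideal learner that is optimal at every stage of its development. How much of what this learner knows at one stage does it still know at a later one?

Charvin, Catenacci Volpi and Polani [1] studied this question in two forms. *Exact* successive refinement (SR) holds when the coarser bottleneck $T_1$ can be obtained by post-processing the finer one, $T_2$. *Soft* SR measures the failure of this property by the unique information [3]

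$$UI(T_1\setminus T_2):=\min_q I_q(X;T_1|T_2),\tag{2}$$

where $q$ ranges over the joint distributions with the given $(X,T_1)$ and $(X,T_2)$ marginals. In their experiments, the discarded fraction

$$\sigma:=\frac{UI(T_1\setminus T_2)}{I(X;T_2)+UI(T_1\setminus T_2)}\tag{3}$$

never exceeded 5.4%. They asked for the structure of bottleneck trajectories, for the general features of SR patterns and UI landscapes, and for global bounds on the UI.

Some constraints hold for all encoders, optimal or not: post-processing is transitive, and the UI obeys a triangle inequality. One would expect optimality for a *common* relevancy variable to add further constraints. We show that, in the following precise senses, it adds none.

- **SR patterns.** Every partial order compatible with the order of the budgets occurs, with unique bottlenecks (Corollary 1).
- **UI arrays.** Every positive array satisfying the strict triangle inequalities occurs exactly, with unique bottlenecks (Theorem 2).
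- **Trajectories.** Every continuous path of encoders parameterised by rate occurs up to any prescribed error, once an independent variable is appended to the source (Theorem 3).

Uniqueness matters here. When $Y=X$, every encoder is a bottleneck, so it is trivial to make a given encoder optimal. Our statements control *all* solutions of (1) at the parameters concerned.

Section 2 gives the exact embedding theorem and its consequence for SR patterns. Section 3 treats UI arrays, trajectories and global bounds. Sections 4 and 5 discuss interpretations and limitations. The longer proofs are in the appendices.

### 1.2. Related Work

Successive refinement comes from rate-distortion theory, where it can fail [5], although the rate loss under squared error is uniformly bounded [6]. For the IB, the multi-stage coding problem is studied in [7–9]. The closest work is [1]. It proves SR for Gaussian and deterministic problems and, with two stages, for binary ones. It also introduces the UI as a measure of soft SR. We know of no earlier description of the possible SR patterns, UI arrays or trajectories.

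No and Weissman [10] convert a fixed-length compression problem with arbitrary distortion into one with logarithmic loss, by restricting the reconstruction alphabet. The IB allows no such restriction, so in our simulation of rate-distortion problems (Proposition 2) it must be enforced by $Y$. Stiles and Wornell [11] show that Gaussian multitask bottlenecks can reverse their priorities as the rate grows, and construct a single-task target matching the optimum at a given rate. Their target depends on the rate, whereas ours serves all the prescribed rates. Recent results on NP-hardness [12] and on binary sources [13] concern other aspects of (1).

Several tools are borrowed. Working with distributions of decoders goes back to Witsenhausen and Wyner [14]. Both of our IB constructions exploit non-uniqueness in Wyner's common information problem [15,16]. Lemma A3 uses the concavity of entropy in the elementary symmetric polynomials (see [17]). Proposition 1 adapts to a directed setting the idea of embedding quotient spaces in transportation metrics [18]. Proposition 4 uses conditionally independent copies, as in proofs of non-Shannon inequalities [19]. In spirit, our results resemble the Sonnenschein–Mantel–Debreu theorem in economics [20].

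### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

Alphabets are finite, sources have full support, logarithms are natural, and $h$ is the binary entropy. An encoder and its output are denoted by the same letter. The *rate* of $T$ is $I(X;T)$.

The *decoder law* of $T$ is the distribution of the random point $q(X|T)$ in the simplex $\Delta_{\mathcal X}$. We identify encoders with the same decoder law, and uniqueness is always meant in this sense. Let $\mathcal T(X)$ be the compact convex set of all probability measures on $\Delta_{\mathcal X}$ with barycentre $p(X)$. It is metrised by the transportation distance $\mathsf W$ associated with total variation.

The quantities $I(X;T)$ and $I(Y;T)$ are integrals of continuous functions against the decoder law, so they extend to continuous affine functionals on $\mathcal T(X)$. By Carathéodory's theorem, a bottleneck is also optimal within $\mathcal T(X)$. The function $I_Y$ is concave and non-decreasing [14].

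We specify relevancy variables by *queries*. Given channels $Y_\alpha$ from $X$ and weights $w_\alpha\ge0$, let $Y=(J,Y_J)$, where $J$ is independent of $X$ and $P(J=\alpha)\propto w_\alpha$. Then $I(Y;T)$ is proportional to $\sum_\alpha w_\alpha I(Y_\alpha;T)$.

#### 1.3.2. General Facts and Notions

There is SR for $\lambda_1<\dots<\lambda_n$ if and only if some bottlenecks with these parameters can be joined in a Markov chain $X-T_n-\dots-T_1$ ([1], Proposition 1).

We use the following facts. The first four are in [3,4], and the last two are verified in Appendix A.

- **(F1)** $UI(T\setminus T')=0$ if and only if $T$ is a post-processing of $T'$.
- **(F2)** $UI(T\setminus T')\le\min\{I(X;T),H(X|T')\}$.
- **(F3)** $UI(T\setminus T'')\le UI(T\setminus T')+UI(T'\setminus T'')$.
- **(F4)** On fixed alphabets, the UI is continuous.
- **(F5)** The UI is additive over independent sources with product encoders. In particular, it is unchanged by appending to the source an independent variable that both encoders ignore.
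- **(F6)** Suppose that a flag $F$ selects a pair $(T_F,T'_F)$ and is reported by both encoders. If $F$ is independent of the source (*time-sharing*), the UI is at most the average of the $UI(T_f\setminus T'_f)$. If the source is $(F,X_F)$, it equals this average.

By (F3), $d(T,T'):=UI(T\setminus T')+UI(T'\setminus T)$ is a distance, and the UI is 1-Lipschitz for $d$ in each argument.

**Lemma 1.** *If the decoder laws of $T,T'$ are at $\mathsf W$-distance at most $\eta\le1/2$, then $d(T,T')\le2h(\eta)+2\eta\log|\mathcal X|$.*

**Definition 1.** *An encoder is* regular *if its transition probabilities are positive and its decoders are linearly independent. A family $(K_i)$ of encoders of $S$ is* generic *if their transition probabilities are positive and, whenever $\sum_{i,t}c_{i,t}K_i(t|s)$ does not depend on $s$, the coefficients $c_{i,t}$ do not depend on $t$.*

Members of a generic family are regular. So are the one-symbol encoder and products of regular encoders of independent sources.

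**Lemma 2.** *Let $K_1,\dots,K_n$ be encoders of $S$. Let $V$ be independent of $S$ and uniform on a sufficiently large set. Then there are generic families of encoders of $(S,V)$, with the same output alphabets, arbitrarily close to $(K_i)$.*

Both lemmas are proved in Appendix A.

## 2. Exact Successive Refinement of the IB

### 2.1. Prescribing Finitely Many Bottlenecks

In the following theorem the encoders may be unrelated, and their rates need not increase.

**Theorem 1.** *Let $K_1,\dots,K_n$ be regular encoders of a source $S$. There are a uniform variable $Z$ independent of $S$, a relevancy variable $Y$ and parameters $0<\lambda_1<\dots<\lambda_n$ such that, for the source $X=(S,Z)$:*

*(i) The bottleneck $T_j$ of parameter $\lambda_j$ is unique. It has the form $T_j=(K_j,\Gamma_j(K_j,Z))$, where $\Gamma_j$ is a function and $\Gamma_j(K_j,Z)$ is independent of $(S,K_j)$.*

*(ii) $UI(T_i\setminus T_j)=UI(K_i\setminus K_j)$ for all $i<j$.*

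**Proof.** See Appendix B. The variable $Z$ consists of *switches* arranged in $n$ levels, each switch having two *keys*. At stage $j$, an optimal encoder reads the switches below level $j$ entirely and ignores those above. It reads exactly one key of each switch of level $j$, and is indifferent as to which. The choice of keys therefore acts as a decision, which $Y$ can reward according to any function of $S$. We choose a reward whose only optimal encoder is $K_j$. At later stages both keys are known, and this incentive disappears. □

### 2.2. Every Partial Order Is an SR Pattern

When bottlenecks are unique, the SR relation is transitive. Nothing else is required.

**Corollary 1.** *Let $\preceq$ be a partial order on $\{1,\dots,n\}$ such that $i\preceq j$ implies $i\le j$. There is an IB problem with unique bottlenecks at parameters $\lambda_1<\dots<\lambda_n$ such that, for $i_1<\dots<i_r$, there is SR for $(\lambda_{i_1},\dots,\lambda_{i_r})$ if and only if $i_1\preceq\dots\preceq i_r$.*

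**Proof.** Let $S$ consist of $n$ independent fair bits. Let $K_j$ observe the bits $S_l$ with $l\preceq j$ through independent binary symmetric channels of crossover probability $1/4$. These encoders are regular, and (F5) gives

$$UI(K_i\setminus K_j)=(\log2-h(1/4))\cdot\#\{l:\ l\preceq i,\ l\not\preceq j\}.$$

This vanishes exactly when $i\preceq j$. Apply Theorem 1 and (F1). □

## 3. Soft Successive Refinement of the IB

### 3.1. The Possible Arrays of Unique Informations

The *UI array* of $T_1,\dots,T_n$ is $(UI(T_i\setminus T_j))_{i<j}$. By (F3), it belongs to the cone

$$\mathcal C_n:=\{(u_{ij})_{i<j}:\ u_{ij}\ge0,\ \ u_{ik}\le u_{ij}+u_{jk}\text{ for }i<j<k\}.$$

We first show that arbitrary encoders fill this cone.

**Proposition 1.** *For $n\ge2$, every $u\in\mathcal C_n$ is the UI array of some encoders $K_1,\dots,K_n$. Their rates can be chosen positive, strictly increasing and affine in the index.*

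**Proof.** See Appendix C.1. The encoders reveal random subsets of independent bits, so that the UI becomes a transportation cost. The subsets are designed to make this cost a shortest-path length. □

**Theorem 2.** *For $n\ge2$, every array satisfying all the inequalities of $\mathcal C_n$ strictly is the UI array of the unique bottlenecks of some IB problem, at some parameters $\lambda_1<\dots<\lambda_n$. Hence $\mathcal C_n$ is the closure of the set of such arrays.*

**Proof.** By Theorem 1, it suffices to realise an interior point $u$ of $\mathcal C_n$ with regular encoders.

For $A\subseteq\{1,\dots,n\}$, let $\chi^A_{ij}=\mathbf 1[i\in A,\ j\notin A]$. These arrays span the whole space, since the functions $x_i(1-x_j)$, $i<j$, are linearly independent on $\{0,1\}^n$. The cone $\mathcal D$ that they generate therefore has non-empty interior.

Every element of $\mathcal D$ is realised by regular encoders. Indeed, to obtain a positive multiple of $\chi^A$, let the stages in $A$ observe some fair bits through suitable binary symmetric channels, and let the other stages observe nothing. Sums are obtained by (F5).

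Choose $o$ in the interior of $\mathcal D$, small enough that $u-o\in\mathcal C_n$. By Proposition 1, Lemma 2 and (F4), regular encoders realise an array $u'$ so close to $u-o$ that $u-u'\in\mathcal D$. By (F5), regular encoders then realise $u'+(u-u')=u$. □

### 3.2. Prescribing Whole Trajectories

The bottlenecks of Theorem 1 carry much information about $Z$. If a small error is allowed, this information can be made negligible, and a whole interval of parameters can be controlled.

**Theorem 3.** *Let $(K_\lambda)_{0\le\lambda\le\Lambda}$ be a $d$-continuous path of encoders of $S$ with $I(S;K_\lambda)=\lambda$, and let $\varepsilon>0$. There are a variable $Z$ independent of $S$ and a relevancy variable $Y$ such that, for $X=(S,Z)$, every bottleneck $T$ of any parameter $\lambda\in[0,\Lambda]$ satisfies $d(T,K_\lambda)\le\varepsilon$.*

By (F4), the continuity assumption holds whenever the transition probabilities vary continuously on a fixed alphabet.

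The first step is to show that the IB can simulate any finite rate-distortion problem. For a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, that is, a negative distortion, put

$$V_r(\tau):=\int\max_{a\in\mathcal A}\sum_s\mu(s)r(s,a)\,d\tau(\mu).$$

Call $\tau\in\mathcal T(S)$ *$r$-optimal* if it maximises $V_r$ among the laws of the same rate.

**Proposition 2.** *Let $\mathcal O\subseteq\mathcal T(S)$ be an open set containing all $r$-optimal laws, and let $\varepsilon>0$. Let $m\ge2$ be a power of two with*

$$\binom m{m/2}\ge4m^2|\mathcal A|.\tag{4}$$

*There are $Z$ independent of $S$, with $m^2$ symbols, and $Y$ with the following property. For $X=(S,Z)$, every bottleneck of parameter $\lambda\le H(S)$ is within $d$-distance $\varepsilon$ of an encoder of $S$ whose decoder law lies in $\mathcal O$ and whose rate lies in $[\lambda-\varepsilon,\lambda]$.*

**Proof.** See Appendix C.2. We construct a pair of variables with arbitrarily small Wyner common information and exponentially many optimal decompositions. These decompositions take over the role of the keys. □

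The second step is to choose a reward whose solutions follow a given polygonal path.

**Proposition 3.** *Let $K_0,\dots,K_n$ be encoders of $S$ with positive transition probabilities, rates $0=\lambda_0<\dots<\lambda_n$, and pairwise disjoint sets of decoders $\mathcal A_0,\dots,\mathcal A_n$. Put $\mathcal A=\bigcup_i\mathcal A_i$, and assume that:*

*(a) every $\tau\in\mathcal T(S)$ carried by $\mathcal A$ has rate $\sum_i\tau(\mathcal A_i)\lambda_i$;*

*(b) every $\tau\in\mathcal T(S)$ carried by $\mathcal A_i\cup\mathcal A_{i+1}$ is a mixture of the decoder laws of $K_i$ and $K_{i+1}$.*

*Let $K_{[\lambda]}$ be the time-sharing of two consecutive $K_i$ that has rate $\lambda$. For every $\varepsilon>0$ and $m$ as in (4), there are $Z$ independent of $S$, with $m^2$ symbols, and $Y$ such that every bottleneck $T$ of $(S,Z)$ with parameter $\lambda\le\lambda_n$ satisfies $d(T,K_{[\lambda]})\le\varepsilon$.*

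*The assumptions hold for any generic family with rates $0=\lambda_0<\dots<\lambda_n$.*

**Proof.** See Appendix C.3. □

**Proof of Theorem 3.** Append a fair bit to $S$, and prolong the path beyond $\Lambda$ by gradually revealing this bit. Choose a grid $0=\lambda_0<\dots<\lambda_n$ of step $\Delta$, with $\lambda_n>\Lambda+\Delta$, such that $d(K_\lambda,K_{\lambda'})\le\varepsilon/6$ whenever $|\lambda-\lambda'|\le2\Delta$. We may take $K_0$ to have one symbol.

After appending a further independent variable, Lemma 2 gives a generic family $(K'_i)$ with $d(K'_i,K_{\lambda_i})\le\varepsilon/6$, whose rates satisfy $\lambda'_0=0$ and $|\lambda'_i-\lambda_i|<\Delta/2$. For $\lambda\le\Lambda$ in $[\lambda'_i,\lambda'_{i+1}]$, (F6) gives

$$d(K'_{[\lambda]},K'_i)\le d(K'_{i+1},K'_i)\le3\varepsilon/6.$$

Hence $d(K'_{[\lambda]},K_\lambda)\le5\varepsilon/6$. Apply Proposition 3 with error $\varepsilon/6$, and let $Z$ collect all the appended variables. □

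This also gives a continuous counterpart of Theorem 2.

**Corollary 2.** *Let $U\ge0$ be continuous on $\{0\le a\le b\le1\}$, with $U(a,a)=0$ and $U(a,c)\le U(a,b)+U(b,c)$. For every $\varepsilon>0$, there are an IB problem and an increasing affine map $a\mapsto\lambda(a)$ such that*

$$|UI(T\setminus T')-U(a,b)|\le\varepsilon$$

*for all $a\le b$ and all bottlenecks $T,T'$ of parameters $\lambda(a),\lambda(b)$.*

**Proof.** Take an evenly spaced grid $0=a_1<\dots<a_n=1$, and realise the array $U(a_i,a_j)$ by Proposition 1. Let $K(a)$ interpolate these encoders by time-sharing. Its rate $\lambda(a)$ is affine. Put $o=\max_iU(a_i,a_{i+1})$.

By (F6), $UI(K(a)\setminus K(b))\le o$ when $a\le b$ lie in the same grid interval. If $a\in[a_i,a_{i+1}]$ and $b\in[a_j,a_{j+1}]$ with $i<j$, then (F3) gives

$$U(a_i,a_{j+1})-2o\le UI(K(a)\setminus K(b))\le U(a_{i+1},a_j)+2o.$$

Thus $UI(K(a)\setminus K(b))\to U(a,b)$ uniformly as $n\to\infty$. Join the constant encoder to $K(0)$ by time-sharing, and apply Theorem 3. □

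### 3.3. Global Bounds on the Unique Information

**Corollary 3.**

*(i) Bottlenecks with $0<I(X;T_1)\le I(X;T_2)$ satisfy $\sigma\le1/2$ and $UI(T_1\setminus T_2)\le H(X)/2$.*

*(ii) The ratio $\sigma$ can be arbitrarily close to $1/2$ with $|\mathcal X|=1024$. With $|\mathcal X|\le k$, the UI can reach $\frac12\log k-O(\log\log k)$.*

*(iii) There is $c>0$ such that, for all large $k$, some problem with $|\mathcal X|\le k$ has $n\ge e^{c\sqrt k}$ parameters $\lambda_1<\dots<\lambda_n<\log2$ with $UI(T_i\setminus T_{i+1})\ge1/4$ for all $i<n$.*

*In (ii) and (iii), the lower bounds hold for every choice of bottlenecks at the parameters constructed.*

**Proof.** (i) By (F2), the UI is at most both $I(X;T_2)$ and $H(X|T_2)$.

(ii) Let $S=(S_1,S_2)$ be uniform on $\{1,\dots,L\}^2$ and let $K_0$ be constant. For $i=1,2$, let $K_i$ observe $S_i$ through a symmetric channel with small positive noise, the noise being smaller for $K_2$. The two channel matrices are invertible, so the family is generic.

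By (F5), $UI(K_1\setminus K_2)=\lambda_1$. Both rates are arbitrarily close to $\log L$. Proposition 3 applies with $|\mathcal A|=2L+1$, so $|\mathcal X|=O(L^2\log^2L)$. For $L=2$, condition (4) holds with $m=16$.

(iii) Let $S$ be two fair bits and let $K_0$ be constant. Let $K_1,\dots,K_n$ observe the two bits alternately, through binary symmetric channels whose rates increase strictly within $(\frac12\log2,\log2)$.

Both decoders of $K_i$ have divergence $\lambda_i$ from $p(S)$, which gives disjointness and (a). Consecutive encoders concern different bits, so the barycentre condition gives (b). Finally, $UI(K_i\setminus K_{i+1})=\lambda_i>1/3$. Proposition 3 applies with $|\mathcal A|=2n+1$, so $|\mathcal X|=O(\log^2n)$. □

These results leave the information curve free. Once the curve is known, it does limit how much can be forgotten.

**Proposition 4.** *Let $T_1,T_2$ be bottlenecks of rates $\lambda_1,\lambda_2$, with $I_Y(\lambda_1+\lambda_2)>0$. For every $x>0$,*

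$$UI(T_1\setminus T_2)\le\lambda_1-x\,\frac{I_Y(\lambda_1)+I_Y(\lambda_2)-I_Y(\lambda_1+\lambda_2)-I_Y(x)}{I_Y(\lambda_1+\lambda_2)}.$$

**Proof.** See Appendix C.4. □

Suppose that $0<\lambda_1<\lambda_2$ and $UI(T_1\setminus T_2)\ge(1-\varepsilon)\lambda_1$. Taking $x=\sqrt\varepsilon\lambda_1$ gives

$$I_Y(\lambda_1)-I_Y(\sqrt\varepsilon\lambda_1)\le I_Y(\lambda_1+\lambda_2)-I_Y(\lambda_2)+\sqrt\varepsilon\,I_Y(\lambda_1+\lambda_2).$$

The concave curve thus gains almost as much on the late interval as on the early one. In this sense it is almost straight.

It also follows that Theorem 3 fails for $\varepsilon=0$. If two bottlenecks of positive rates $\lambda_1<\lambda_2$ observe independent parts of the source, then $UI(T_1\setminus T_2)=\lambda_1$. Letting $x\to0$ shows that $I_Y$ is linear on $[0,\lambda_1+\lambda_2]$. A partial erasure of $T_2$ is then a second bottleneck of parameter $\lambda_1$.

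## 4. Alternative Interpretations: Decision Problems and Deep Learning

As explained in [1], SR means that the finer bottleneck is at least as useful as the coarser one in every decision problem. Theorem 1 shows how completely this can fail. Take the $K_j$ to be alternately almost noiseless and constant. The optimal sensor then almost determines $S$ at odd stages and is independent of $S$ at even stages, although its task is fixed and its budget keeps growing.

The layers of a feed-forward network form a Markov chain. They can therefore all lie on the information curve only at parameters for which there is SR. By Corollary 1, the admissible selections from a finite list of operating points can be the chains of an arbitrary compatible partial order. Likewise, any guarantee that optimal layers are nearly nested needs assumptions on $p(X,Y)$.

## 5. Limitations and Future Work

Our theorems are worst-case statements, and are consistent with the UI being small for typical problems on small alphabets. The relevancy alphabets are large, and the weights in Proposition 2 are obtained by compactness, without explicit estimates. The UI also concerns the optimal encoders themselves. A large value does not rule out nested encoders whose relevancy is almost optimal.

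Three questions are left open. Which boundary points of $\mathcal C_n$ are attained exactly by unique bottlenecks? Can the alphabet of $Z$ in Theorem 3 be bounded independently of the path and of $\varepsilon$? Which pairs of an information curve and a UI landscape occur together? We also do not decide Conjecture 1 of [1], which assumes that the whole information curve is strictly concave.

## 6. Conclusions

On unrestricted finite alphabets, the SR patterns of unique bottlenecks are constrained only by transitivity. Their UI arrays are constrained, up to closure, only by non-negativity and the triangle inequality. Any continuous learning trajectory parameterised by rate is close to the optimal one for some task on an enlarged source. When an optimal learner does retain what it has learned, the reason must therefore lie in further properties of the task, such as the shape of its information curve.

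## Appendix A. Section 1 Details

**Proof of (F5) and (F6).** We have $UI(T\setminus T')=\min_qI_q(X;T,T')-I(X;T')$. For independent $X_1,X_2$, every coupling satisfies

$$I(X_1,X_2;T_1,T_1',T_2,T_2')\ge I(X_1;T_1,T_1')+I(X_2;T_2,T_2'),$$

with equality for product couplings. This gives (F5).

For (F6), use a common flag and an optimal coupling for each of its values. If the flag is part of the source, every coupling decomposes according to its value, which gives equality. □

**Proof of Lemma 1.** Let $\gamma(t,t')$ be an optimal coupling of the decoder laws. Produce $T''$ from $T$ through $\gamma(t'|t)$. The laws of $(X,T'')$ and $(X,T')$ are

$$\sum_t\gamma(t,t')q(x|t)\quad\text{and}\quad\sum_t\gamma(t,t')q(x|t'),$$

which are within $\eta$ in total variation. Couple $T'$ maximally with $T''$ given $X$, and let $E=\mathbf 1[T'\ne T'']$. Then $P(E=1)\le\eta$, so

$$I(X;T'|T)\le I(X;T'',E,T'|T)\le h(\eta)+\eta\log|\mathcal X|.$$

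The same bound holds with $T$ and $T'$ exchanged. □

**Proof of Lemma 2.** Omit one output symbol from each encoder. It suffices that the remaining functions $K_i(t|\cdot)$, together with the constant function 1, be linearly independent on $\mathcal S\times\mathcal V$. When $\mathcal V$ is large enough, some maximal minor of the corresponding matrix is a non-zero polynomial in the free transition probabilities. It is non-zero on a dense set of positive encoders. □

## Appendix B. Section 2 Details

### Appendix B.1. The Switch

Let $Q=23$ and $\mathbb F=\mathbb Z/Q\mathbb Z$. A *switch* is a uniform variable $G=(\xi_0,\xi_1,\zeta)\in\mathbb F^3$. Its *tags* are $\xi_0,\xi_1$, and its *keys* are

$$A_0=(\xi_0,\zeta),\qquad A_1=(\xi_1,\zeta-\xi_0\xi_1).$$

Thus $A_0$ is a point of the plane, and $A_1$ gives the slope and intercept of a line through it. For $b\in\{0,1\}$, the map $G\mapsto(A_b,\xi_{1-b})$ is a bijection. A *$b$-cell* is the uniform distribution on a level set of $A_b$.

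For a distribution $\rho$ on $\mathbb F$, let $\phi(\rho)=\sum_ch(\rho(c))$. We apply $\phi$ to a variable through its law. For any distribution $\nu$ on $\mathbb F^3$, with all quantities computed under $\nu$, put

$$f_\eta(\nu)=H(A_0)+H(A_1)+\tfrac{2\eta}3\big(\phi(\xi_0)+\phi(\xi_1)\big)-(1+\eta)H(G),$$

$$e_b(\nu)=H(A_b)+\log Q-H(\xi_{1-b}).$$

Then $e_b\ge0$, with equality exactly on $b$-cells.

**Lemma A1.** *There are $\eta\in(0,1/(2Q))$ and $c>0$ such that $f_\eta\ge f^*+c\min(e_0,e_1)$, where $f^*$ is the common value of $f_\eta$ on all cells.*

**Proof.** Write

$$g(\rho)=\tfrac23\phi(\rho)-H(\rho)=\sum_c\psi(\rho(c)),\qquad\psi(t)=\tfrac13t\log t-\tfrac23(1-t)\log(1-t).$$

We have $\psi''>0$ on $(0,1/3)$ and $\psi''<0$ on $(1/3,1)$. The tangent $\ell$ to $\psi$ at $1/Q$ satisfies

$$\ell(1)=1-\tfrac1Q-\tfrac13\log Q<0=\psi(1).$$

Hence $\psi-\ell$ is positive on $[0,1]\setminus\{1/Q\}$, and is bounded below by a positive multiple of $(t-1/Q)^2$. We sum over $c$ and bound the Kullback–Leibler divergence by the $\chi^2$-divergence. This gives

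$$g(\rho)\ge g^*+c_1(\log Q-H(\rho)),$$

where $c_1>0$ and $g^*$ is the value of $g$ at the uniform distribution. On every cell, $f_\eta=\eta g^*=:f^*$.

If $\max_c\rho(c)=1-t$ and $t\to0$, then $H(\rho)=t\log(1/t)+O(t)$ and $\phi(\rho)=2t\log(1/t)+O(t)$. So there is $\kappa>0$ such that $\frac23\phi(\rho)\ge\frac76H(\rho)$ whenever $\max_c\rho(c)>1-\kappa$.

Now write

$$f_\eta=I(A_0;A_1)+\eta\left[\tfrac23\phi(\xi_0)+\tfrac23\phi(\xi_1)-H(G)\right].\tag{A1}$$

Suppose that some value of $\xi_0$ has probability above $1-\kappa$. We have $H(G)\le H(\xi_0)+H(\zeta|\xi_0)+H(\xi_1)$. Since $(A_1,\xi_0)$ determines $\zeta$, we also have $I(A_0;A_1)\ge H(\zeta|\xi_0)$. Therefore

$$f_\eta-f^*\ge(1-\eta)H(\zeta|\xi_0)+\tfrac\eta6H(\xi_0)+\eta c_1(\log Q-H(\xi_1)),$$

which is at least a positive multiple of $e_0$. The case of $\xi_1$ follows from the symmetry $(\xi_0,\xi_1,\zeta)\mapsto(\xi_1,\xi_0,\xi_0\xi_1-\zeta)$.

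The remaining distributions form a compact set on which neither key is constant. There the keys cannot be independent, because two distinct points do not both lie on two distinct lines. So $I(A_0;A_1)\ge c_0>0$ on this set. The bracket in (A1) and the $e_b$ are bounded, so the claim holds there too for small $\eta$ and $c$. □

### Appendix B.2. Proof of Theorem 1

**Construction.** Identify the alphabet $\mathcal K_j$ of each $K_j$ with a subset of $\{0,1\}^k$, for some $k\ge1$. Let $\mu_{j,a}$, $a\in\mathcal K_j$, be its decoders. Choose $M$ such that

$$r_j(s,a):=M+\log\mu_{j,a}(s)>0$$

for all $j$, $s$ and $a\in\mathcal K_j$. Set $r_j(s,a)=0$ for the other $a\in\{0,1\}^k$.

Let $Z$ consist of independent switches $G_{j,l,v}$, with $j\le n$, $l\le k$ and $v\le N$. The index $j$ is the *level*, and $N$ will be large. For $a\in\{0,1\}^k$, put

$$R_{j,a}=\Big(\sum_{l=1}^k\xi_{a_l}(G_{j,l,v})\Big)_{v\le N}\in\mathbb F^N.$$

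With $\eta$ from Lemma A1, set $w_j=4^{-j}$, $\gamma_j=(1+\eta)w_j$ and $\theta=w_n/2$. The queries defining $Y$ are:

1. For each switch of level $j$, its two keys with weight $w_j$ each, and the $2Q$ indicators $\mathbf 1[\xi_b=c]$ with weight $2\eta w_j/3$ each. These weights total at most $3w_j$.
2. For each $(j,s,a)$, the pair $(S,\mathbf 1[S=s]R_{j,a})$, with weight
$$\omega_{j,s,a}=\frac{(\gamma_j-\theta)\,r_j(s,a)}{N\log Q}.$$
3. The variable $S$, with weight $\theta-\Omega$, where $\Omega=\sum_{j,s,a}\omega_{j,s,a}=O(1/N)$.

Fix a stage $j$. Maximising the Lagrangian $\sum_\alpha w_\alpha I(Y_\alpha;T)-\gamma_jI(X;T)$ amounts to minimising the average, over the decoders $\pi$ of $T$, of

$$F(\pi)=\sum_\alpha w_\alpha H_\pi(Y_\alpha)-\gamma_jH_\pi(X).$$

Fix $\pi$, compute entropies under $\pi$, and let $\mu$ be its $S$-marginal. Let $C=H(S)+\sum_GH(G)-H(X)\ge0$ be the total correlation. Then

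$$F(\pi)=\sum_GF_G+\gamma_jC-(\gamma_j-\theta)H(\mu)+\sum_{i,s,a}\omega_{i,s,a}\,\mu(s)H(R_{i,a}|S=s).\tag{A2}$$

Here $F_G$ is the weighted sum of the entropies of the type-1 queries on $G$, minus $\gamma_jH(G)$.

**The switch terms.** To each switch $G$, of level $i$, we attach a defect $e_G\ge0$, a constant $F_G^*$ and a set of *hidden* tags.

- If $i<j$, let $e_G=H(G)$ and $F_G^*=0$, with no hidden tag. Since $H(A_0)+H(A_1)\ge H(G)$, we have $F_G\ge(w_i-\gamma_j)e_G$.
- If $i=j$, then $F_G=w_jf_\eta$. Choose $b(G)$ minimising $e_b$. Let $e_G=e_{b(G)}$ and $F_G^*=w_jf^*$, and declare $\xi_{1-b(G)}$ hidden. Lemma A1 applies.
- If $i>j$, let $e_G=3\log Q-H(G)$, let $F_G^*$ be the value of $F_G$ at the uniform law, and declare both tags hidden. Then $F_G-F_G^*$ equals $\gamma_je_G$ minus the weighted sum of the divergences of the queries from their laws under the uniform distribution. (For the indicators, the linear terms cancel on summing over $c$.) By data processing, $F_G-F_G^*\ge(\gamma_j-3w_i)e_G$.

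In all cases, $F_G\ge F_G^*+c'e_G$ for a constant $c'\in(0,\theta)$ independent of $N$ and $j$, and $F_G=F_G^*$ when $e_G=0$. Moreover, each hidden tag $\xi$ of $G$ satisfies $\log Q-H(\xi)\le e_G$. Put $E=C+\sum_Ge_G$.

**The reward terms.** Let $n_{i,a}$ be the number of coordinates of $R_{i,a}$ that have a hidden summand. We claim that

$$\mu(s)H(R_{i,a}|S=s)\ge\mu(s)\,n_{i,a}\log Q-E,\tag{A3}$$

with equality if $E=0$.

Pick one hidden summand in each such coordinate. Let $\Xi$ be the vector of these tags, and let $O$ be the collection of all switches from which no tag was picked. Given $O$, the vector $R_{i,a}$ determines $\Xi$. Hence $H(R_{i,a}|S=s)\ge H(\Xi|O,S=s)$.

The numbers $\mu(s)\big(n_{i,a}\log Q-H(\Xi|O,S=s)\big)$ are non-negative. Their sum over $s$ is

$$\sum_{\xi\in\Xi}(\log Q-H(\xi))+\Big(\sum_{\xi\in\Xi}H(\xi)-H(\Xi|O,S)\Big)\le\sum_Ge_G+C,$$

where the second bracket is at most $C$ by data processing for the total correlation. This proves (A3). If $E=0$, then $S$ and the switches are independent, the hidden tags are uniform, and the other tags are constant. So equality holds.

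**The minimisers.** Let $b_v=(b(G_{j,l,v}))_{l\le k}$. Then

$$n_{i,a}=0\ \ (i<j),\qquad n_{j,a}=\#\{v:b_v\ne a\},\qquad n_{i,a}=N\ \ (i>j).$$

Substituting in (A2), we get

$$F(\pi)\ge L(\mu)+(c'-\Omega)E+\frac{\gamma_j-\theta}N\sum_{v=1}^N\Delta(\mu,b_v),\tag{A4}$$

with equality if $E=0$. Here

$$L(\mu)=\sum_GF_G^*-(\gamma_j-\theta)M+\sum_{i\ge j}(\gamma_i-\theta)\sum_{s,a}\mu(s)r_i(s,a)$$

is affine, and

$$\Delta(\mu,a)=M-H(\mu)-\sum_s\mu(s)r_j(s,a).$$

For $a\in\mathcal K_j$, we have $\Delta(\mu,a)=D(\mu\|\mu_{j,a})$. For other $a$, we have $\Delta(\mu,a)=M-H(\mu)>0$, because $M$ exceeds the cross-entropy of $\mu$ relative to any decoder of $K_j$.

Take $N$ so large that $\Omega<c'$. Let $\Gamma_j(a,Z)$ consist of all switches below level $j$, together with the keys $A_{a_l}(G_{j,l,v})$. By (A4), $F(\pi)\ge L(\mu)$. Equality holds exactly when, for some $a\in\mathcal K_j$,

$$\pi=\mu_{j,a}\otimes\big(\text{uniform law on a level set of }\Gamma_j(a,\cdot)\big).\tag{A5}$$

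The average of $L(\mu)$ is the same for all encoders, and all decoders of $T_j=(K_j,\Gamma_j(K_j,Z))$ have the form (A5). So $T_j$ maximises the Lagrangian, and every maximiser has all its decoders of this form.

The distributions (A5) are linearly independent: the $\mu_{j,a}$ are, and for fixed $a$ the level sets are disjoint. The barycentre condition thus determines their weights, and $T_j$ is the only maximiser.

Given $(S,K_j)$, the variable $\Gamma_j(K_j,Z)$ is uniform on $\mathbb F^{(3j-1)kN}$. It is therefore independent of $(S,K_j)$, and

$$\lambda_j:=I(X;T_j)=I(S;K_j)+(3j-1)kN\log Q.$$

This increases with $j$ for large $N$. An encoder of rate at most $\lambda_j$ and relevancy at least $I(Y;T_j)$ also maximises the Lagrangian, so it equals $T_j$. This proves (i).

**The unique informations.** Let $i<j$. Since $H(S|T_j)=H(S|K_j)$, every coupling satisfies

$$I(X;T_i|T_j)\ge I(S;K_i|T_j)\ge H(S|K_j)-H(S|K_i,K_j)\ge UI(K_i\setminus K_j).$$

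Conversely, couple $K_i$ and $K_j$ optimally, independently of $Z$. The variable $T_j$ contains all switches of level at most $i$, so $T_i$ is a function of $(K_i,T_j)$. Hence

$$I(X;T_i|T_j)=I(X;K_i|T_j)=H(K_i|K_j)-H(K_i|S,K_j)=UI(K_i\setminus K_j).$$

This proves (ii). □

## Appendix C. Section 3 Details

### Appendix C.1. Proof of Proposition 1

Let $S$ be a family of independent fair bits. Consider encoders $K=(B,S_B)$ and $K'=(B',S_{B'})$, where each of the random index sets $B,B'$ is independent of $S$. Under any coupling,

$$H(S|K')=\mathbb E|B'^c|\log2,\qquad H(S|K,K')\le\mathbb E|(B\cup B')^c|\log2,$$

with equality when the pair $(B,B')$ is independent of $S$. Hence

$$UI(K\setminus K')=\log2\cdot\min\mathbb E|B\setminus B'|,\tag{A6}$$

where the minimum is over the couplings of $B$ and $B'$.

Suppose first that $u\in\mathcal C_n$ has integer entries. We realise $u\log2$. Let $\mathcal E=\{(i,j):i<j\}$, $m=n^2+1$ and $L=1+\max u_{ij}$. Let $\partial:\mathbb Z^{\mathcal E}\to\mathbb Z^n$ be the linear map with $\partial\mathbf 1_{(i,j)}=\mathbf 1_i-\mathbf 1_j$.

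For each $(e,c)\in\mathcal E\times\mathbb Z_m$, create a *toll block* of $u_e$ bits and a *guard block* of $L$ bits, all disjoint. To define $K_i$, draw $y$ uniformly from the coset

$$\mathcal Y_i=\{y\in\mathbb Z_m^{\mathcal E}:\ \partial y\equiv\mathbf 1_i-\mathbf 1_n\pmod m\}.$$

For each $e$, reveal the toll block $(e,y_e)$ and the guard blocks $(e,y_e),\dots,(e,y_e+i)$. Call the revealed set $B_i(y)$. Its size is positive, and is an increasing affine function of $i$ alone.

Let $i<j$. Translation by $\mathbf 1_{(i,j)}$ maps $\mathcal Y_j$ onto $\mathcal Y_i$. Under this coupling, $B_i\setminus B_j$ is a single toll block of size $u_{ij}$.

Conversely, take any $y\in\mathcal Y_i$ and $y'\in\mathcal Y_j$. If $B_i(y)\setminus B_j(y')$ contains a guard block, its size exceeds $u_{ij}$. Otherwise, $y-y'$ has an integer representative $z$ with $0\le z_e\le j-i$ for all $e$. The coordinates of $\partial z-(\mathbf 1_i-\mathbf 1_j)$ are multiples of $m$, of absolute value at most $(n-1)^2+1$, so they vanish.

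Thus $z$ is a non-negative unit flow from $i$ to $j$, and it is positive along some path $i=i_0<\dots<i_r=j$. Each edge of this path contributes a toll block to $B_i(y)\setminus B_j(y')$. By the triangle inequalities, these blocks contain at least $u_{ij}$ bits in total. So (A6) equals $u_{ij}\log2$.

Finally, $\mathcal C_n$ is a rational polyhedral cone. Any of its points, divided by $\log2$, is therefore a convex combination of its integer points. Combine the corresponding constructions with a flag that is part of the source, and use (F6). □

### Appendix C.2. Proof of Proposition 2

We write $I(\tau)$ for the rate of $\tau$. The first lemma lets us optimise several objectives in order of priority.

**Lemma A2.** *Let $\mathcal K\subseteq\mathcal T(X)$ be compact and convex, and let $P\ge0$ and $\Phi$ be continuous affine functionals on $\mathcal K$. Let $J$ be a compact interval such that $\mathcal K\cap\{I=\lambda,P=0\}$ is non-empty for all $\lambda\in J$. Suppose that an open set $\mathcal O'$ contains all maximisers of $\Phi$ on each of these sets. Then, for all small $\eta>0$, it contains all maximisers of $\eta\Phi-P$ on $\mathcal K\cap\{I=\lambda\}$, for all $\lambda\in J$.*

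**Proof.** Let $g(\lambda)$ be the maximum of $\Phi$ on $\mathcal K\cap\{I=\lambda,P=0\}$. It is concave, hence lower semicontinuous on $J$. If the claim fails, there are $\eta_k\to0$ and maximisers $\tau_k\notin\mathcal O'$ converging to some $\tau\notin\mathcal O'$. They satisfy

$$\eta_k\Phi(\tau_k)-P(\tau_k)\ge\eta_kg(I(\tau_k)).$$

Thus $P(\tau)=0$ and $\Phi(\tau)\ge g(I(\tau))$. So $\tau\in\mathcal O'$, a contradiction. □

Let $\mathcal U=\{u\in\{\pm1\}^m:\sum_iu_i=0\}$ and $0<\delta<1$. For $u\in\mathcal U$, define the product distribution

$$\nu_u(i,j)=\frac{(1+\delta u_i)(1-\delta u_j)}{m^2},\qquad1\le i,j\le m.$$

Let $Z=(Z_1,Z_2)$ have as its law $p_Z$ the average of the $\nu_u$. Put $C=H(Z)-H(\nu_u)$. This number is positive, does not depend on $u$, and tends to 0 with $\delta$.

**Lemma A3.** *Every $\tau\in\mathcal T(Z)$ carried by product distributions has rate at least $C$. Equality holds if and only if $\tau$ is carried by $\{\nu_u:u\in\mathcal U\}$.*

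**Proof.** Draw $f\otimes g$ from $\tau$ and, independently, a uniform index $i$. Put $x=mf(i)$ and $y=mg(i)$. Then

$$\mathbb E(x+y)=2,\qquad\mathbb E(xy)=mP(Z_1=Z_2)=1-\delta^2,$$

$$I(\tau)=H(Z)-2\log m+\mathbb E(x\log x+y\log y).$$

Direct integration gives

$$x\log x+y\log y=x+y+\int_0^\infty\left[\frac{x+y}{1+t}-\log\Big(1+\frac{x+y}t+\frac{xy}{t^2}\Big)\right]dt.$$

Since $x$ and $y$ are bounded, we may take expectations inside the integral. By Jensen's inequality, the result is at least the value at $(x,y)=(1+\delta,1-\delta)$. This gives $I(\tau)\ge C$.

Equality forces $x+y=2$ and $xy=1-\delta^2$ almost surely. Then $mf(i)=1+\delta u_i$ and $mg(i)=1-\delta u_i$ for some signs $u_i$, and normalisation gives $u\in\mathcal U$. The converse is immediate. □

**Lemma A4.** *For every function $\rho:\mathcal U\to\mathbb R$, there are finitely many binary-output channels $W_l$ from $Z$ and weights $c_l\ge0$ such that $\sum_lc_lD(\nu_uW_l\|p_ZW_l)-\rho(u)$ does not depend on $u$.*

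**Proof.** For $0<t<1$, let $W_t$ output 1 with probability $t2^{-Z_1}$. Put $D_t(u)=D(\nu_uW_t\|p_ZW_t)$. The numbers $x_u=\mathbb E_{\nu_u}2^{-Z_1}$ and $\bar x=\mathbb E_{p_Z}2^{-Z_1}$ are positive and pairwise distinct, and

$$D_t(u)=tx_u\log\frac{x_u}{\bar x}+(1-tx_u)\log\frac{1-tx_u}{1-t\bar x}.$$

The second derivative in $t$ is $x_u^2/(1-tx_u)$ plus a rational function whose only possible pole is $1/\bar x$. So the functions $t\mapsto D_t(u)$ are linearly independent. Equivalently, the vectors $D_t$ span $\mathbb R^{\mathcal U}$.

The permutations of $\{1,\dots,m\}$ preserve $p_Z$ and act transitively on $\mathcal U$. The sum of all permuted versions of $D_t$ is therefore constant. So, up to a constant, $-D_t$ is a sum of divergence vectors of permuted channels. This removes all negative coefficients. □

**Designs.** Call a subset of $\mathcal U$ a *design* if the average of $\nu_u$ over it is $p_Z$. Take the non-constant rows of the Sylvester–Hadamard matrix of order $m$, together with their negatives. They form a design, because they have the same moments as $\mathcal U$: $\mathbb Eu_i=0$ and $\mathbb Eu_iu_j=-1/(m-1)$ for $i\ne j$.

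This design has fewer than $2m$ elements. A random permutation of its coordinates gives a design that meets any fixed such copy with probability less than $4m^2/|\mathcal U|$. By (4), we can therefore choose pairwise disjoint designs $\mathcal D_a$, $a\in\mathcal A$. Fix a map $\alpha:\mathcal U\to\mathcal A$ equal to $a$ on $\mathcal D_a$.

**The three objectives.** Let $X=(S,Z)$ and define

$$P_1=H(S|T)+H(Z_1|T)+H(Z_2|T)-H(X|T)\ge0,$$

$$P_2=I(X;T)-I(S;T)-C.$$

On $\{P_1=0\}$, the decoders are products of three factors, so $P_2=I(Z;T)-C$. By Lemma A3, $P_2\ge0$ there. Moreover, $P_1=P_2=0$ exactly when almost every decoder has the form $\mu\otimes\nu_u$.

For each $s$, apply Lemma A4 to $u\mapsto r(s,\alpha(u))$, obtaining channels $W_{s,l}$ and weights $c_{s,l}$. Let $Y_{s,l}=(S,\mathbf 1[S=s]W_{s,l}(Z))$, and put

$$\Phi=\sum_{s,l}c_{s,l}I(Y_{s,l};T).$$

A decoder $\mu\otimes\nu_u$ contributes $D(\mu\|p_S)+\mu(s)D(\nu_uW_{s,l}\|p_ZW_{s,l})$ to $I(Y_{s,l};T)$. Let $\lambda\in J:=[C,C+H(S)]$. On the set $\{P_1=P_2=0,\ I=\lambda\}$, we have $I(S;T)=\lambda-C$, and hence

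$$\Phi=\text{const}(\lambda)+\mathbb E\sum_s\mu(s)r(s,\alpha(u))\le\text{const}(\lambda)+V_r(\tau_S),\tag{A7}$$

where $\tau_S$ is the law of $\mu$.

Every law in $\mathcal T(S)$ of rate $\lambda-C$ lifts to this set with equality in (A7). Indeed, given $\mu$, choose a best action $a$ and draw $u$ uniformly from $\mathcal D_a$. The barycentre is then $p_S\otimes p_Z$. So the set is non-empty, and every maximiser of $\Phi$ on it has an $r$-optimal projection $\tau_S$. All these maximisers lie in the open set

$$\mathcal O'=\{\tau:\ \tau_S\in\mathcal O,\ P_2(\tau)<C\}.$$

Apply Lemma A2 first on $\{P_1=0\}$ with penalty $P_2$, and then on $\mathcal T(X)$ with penalty $P_1$. We obtain $\eta',\eta>0$ such that, at every rate in $J$, all maximisers of $\eta(\eta'\Phi-P_2)-P_1$ lie in $\mathcal O'$. At a fixed rate, this objective differs by a constant from

$$(1+\eta)I(S;T)+I(Z_1;T)+I(Z_2;T)+\eta\eta'\Phi.$$

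This is a non-negative combination of queries, and we let it define $Y$.

**Conclusion.** Since $S$ is one of the queries, $I_Y$ cannot reach its maximum at a rate below $H(S)$. By concavity, it is strictly increasing on $[0,H(S)]$. A bottleneck $T$ of parameter $\lambda\le H(S)$ therefore has rate exactly $\lambda$.

If $\lambda<C$, then $T$ is within $d$-distance $C$ of the constant encoder, which is $r$-optimal at rate 0.

If $\lambda\ge C$, the decoder law of $T$ lies in $\mathcal O'$. Let $\bar T$ be the encoder of $S$ obtained by averaging $T$ over $Z$. Its decoder law is $\tau_S\in\mathcal O$, and its rate lies in $[\lambda-2C,\lambda]$. As an encoder of $X$, it has decoders $\mu_t\otimes p_Z$, where $\mu_t$ is the $S$-marginal of the decoder $\pi_t$ of $T$. Moreover,

$$\mathbb E\,D(\pi_T\|\mu_T\otimes p_Z)=I(X;T)-I(S;T)<2C.$$

By Pinsker's inequality, the decoder laws of $T$ and $\bar T$ on $X$ are within $\mathsf W$-distance $\sqrt C$. The alphabet of $X$ does not depend on $\delta$. By Lemma 1, all the claims hold if $\delta$ was chosen small enough at the start. □

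### Appendix C.3. Proof of Proposition 3

We first check the assumptions for a generic family. Let $q_{i,t}$ be the probability of the output $t$ of $K_i$. Masses $m_{i,t}$ on the corresponding decoders have barycentre $p_S$ exactly when

$$\sum_{i,t}\frac{m_{i,t}}{q_{i,t}}K_i(t|\cdot)=1.$$

By genericity, $m_{i,t}/q_{i,t}$ then depends only on $i$. The law is thus a mixture of the decoder laws of the $K_i$, which gives (a) and (b). A decoder shared by two encoders would give a linear relation excluded by genericity, since only $K_0$ can have a single symbol.

For the main claim, take the decoders $a\in\mathcal A$ as actions, and write $i(a)=i$ for $a\in\mathcal A_i$. Put

$$r_\eta(s,a)=\log\frac{a(s)}{p(s)}-\eta\lambda_{i(a)}^2.$$

Then

$$V_{r_\eta}(\tau)=I(\tau)-\int\min_a\big[D(\mu\|a)+\eta\lambda_{i(a)}^2\big]\,d\tau(\mu).$$

Let $\tau_{[\lambda]}$ be the decoder law of $K_{[\lambda]}$, and let $c(\lambda)$ be the piecewise linear interpolation of the points $(\lambda_i,\lambda_i^2)$. We claim that, as $\eta\to0$, the $r_\eta$-optimal laws of rate $\lambda$ converge to $\tau_{[\lambda]}$, uniformly for $\lambda\le\lambda_n$.

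By compactness, it suffices to consider $\eta_k\to0$ and $r_{\eta_k}$-optimal laws $\tau_k$ of rate at most $\lambda_n$, converging to a law $\tau$ of rate $\lambda$. Let $a_k(\mu)$ be a minimising action. Comparing $\tau_k$ with $\tau_{[I(\tau_k)]}$ gives

$$\int\big[D(\mu\|a_k(\mu))+\eta_k\lambda_{i(a_k(\mu))}^2\big]\,d\tau_k(\mu)\le\eta_k\,c(I(\tau_k)).$$

The mean divergence tends to 0, so the law of $a_k(\mu)$ also converges to $\tau$. Hence $\tau$ is carried by $\mathcal A$, and $\sum_l\tau(\mathcal A_l)\lambda_l^2\le c(\lambda)$. If $\lambda\in[\lambda_i,\lambda_{i+1}]$, then by (a) this inequality reads

$$\sum_l\tau(\mathcal A_l)(\lambda_l-\lambda_i)(\lambda_l-\lambda_{i+1})\le0.$$

So $\tau$ is carried by $\mathcal A_i\cup\mathcal A_{i+1}$, and (b) gives $\tau=\tau_{[\lambda]}$. This proves the claim.

For any $\varepsilon'>0$ and small $\eta$, all $r_\eta$-optimal laws therefore lie in the open set

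$$\mathcal O=\{\tau:\ I(\tau)>\lambda_n\}\cup\big\{\tau:\ \mathsf W\big(\tau,\tau_{[\min(I(\tau),\lambda_n)]}\big)<\varepsilon'\big\}.$$

Apply Proposition 2 with error $\varepsilon'$. Every bottleneck of parameter $\lambda\le\lambda_n$ is then within $d$-distance $\varepsilon'$ of an encoder of $S$. The decoder law of this encoder is within $\mathsf W$-distance $\varepsilon'$ of $\tau_{[\lambda']}$, for some $\lambda'\in[\lambda-\varepsilon',\lambda]$. The map $\lambda\mapsto\tau_{[\lambda]}$ is uniformly continuous, so Lemma 1 and (F5) give the result for small $\varepsilon'$. □

### Appendix C.4. Proof of Proposition 4

Let $T_1$, $T_2$ and $Y$ be conditionally independent given $X$. Then $I(X;T_1|T_2)=\lambda_1-I(T_1;T_2)$, so

$$\lambda_1-UI(T_1\setminus T_2)\ge I(T_1;T_2).$$

Put $T=(T_1,T_2)$ and $s=I_Y(\lambda_1+\lambda_2)$. Since $I(X;T)\le\lambda_1+\lambda_2$, we have $I(Y;T)\le s$.

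Let $k=\lfloor x/s\rfloor+1$. Given $T$, draw $Y_1,\dots,Y_k$ independently from $q(Y|T)$, independently of $(X,Y)$. Write $Y^l=(Y_1,\dots,Y_l)$. For $l\le k$, the variable $Y^{l-1}$ is an encoder of $X$ of rate at most

$$I(T;Y^{l-1})\le(l-1)s\le x.$$

The pairs $(Y_l,Y^{l-1})$ and $(Y,Y^{l-1})$ have the same law, so $I(Y_l;Y^{l-1})\le I_Y(x)$. Hence $H(Y^k)\ge kH(Y)-kI_Y(x)$. It follows that

$$\begin{aligned}I(T_1;T_2)&\ge I(T_1;T_2)-I(T_1;T_2|Y^k)\\&=H(Y^k)-H(Y^k|T_1)-H(Y^k|T_2)+H(Y^k|T)\\&\ge k\big[H(Y)-I_Y(x)-H(Y|T_1)-H(Y|T_2)+H(Y|T)\big]\\&\ge k\big[I_Y(\lambda_1)+I_Y(\lambda_2)-s-I_Y(x)\big].\end{aligned}$$

If the last bracket is positive, we conclude using $k\ge x/s$. Otherwise, the claim follows from (F2). □
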